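# Drifting games in the plane without a horizon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the continuous drifting game in the plane reduces to a linear problem once its time horizon is removed. The least probability that a sheep reaches a small trap before a small pen is given exactly by a Painlevé III function. The same function gives the sharp Harnack inequality for stationary densities of planar diffusions with bounded drift. We also solve the horizon-free three-label game in closed form.

## 1 Introduction

In [15], Schapire introduces drifting games as a common model for boosting and online learning. In [4], Freund and Opper pass to the limit of small steps. Each sheep then performs a Brownian motion, and the shepherd chooses the direction of a drift of size $\delta$.

The potential of the limiting game obeys a nonlinear equation. Freund and Opper solve it for several losses on the line, where the drift has only two possible directions. In the plane, which corresponds to boosting with three labels, they compute numerically. They also observe that the exponential potential of AdaBoost is special, because its strategy does not depend on the time horizon.

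In this paper we ask what takes the place of the exponential in the plane. Which potentials are independent of time, and which games do they solve?

It turns out that the complex square root of the gradient of such a potential satisfies a linear equation, one that is familiar from the Ising model. We use this to obtain three exact results. Below, $\psi$ is the Painlevé function defined by Equation (7).

First, place a small pen and an equally small trap at distance $r$. As their size tends to zero, the best probability of reaching the pen first tends to
$$\frac12+\frac1{2\cosh\psi(\delta r)} .$$

Second, every stationary density of the flock satisfies
$$\rho(Q)\le \coth^2\!\big(\tfrac12\psi(\delta|P-Q|)\big)\,\rho(P)$$
for all points $P,Q$. The constant is best possible at every distance.

Third, we give a formula for the best probability of keeping the correct label ahead of two wrong labels forever.

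We do not solve the planar game with a fixed horizon, to which the linearization does not apply.

Section 2 defines the game and reviews earlier work. Section 3 gives the linearization, and Section 4 constructs the solutions with two singular points. Sections 5, 6 and 7 contain the three results. The Painlevé equation is derived in Appendix A.

## 2 Background

### 2.1 The game without a horizon

We identify the plane with $\mathbb C$ and write $z=x+iy$, $\partial=\frac12(\partial_x-i\partial_y)$ and $\bar\partial=\frac12(\partial_x+i\partial_y)$. Vectors are written as complex numbers, so $\nabla\phi=2\bar\partial\phi$ for real $\phi$.

We take as our definition the diffusion form of the game [4, Section 7], for a regular step set and the Euclidean norm. After a change of units a sheep moves according to
$$dX_t=A_t\,dt+dW_t,\qquad |A_t|\le\delta, \tag{1}$$
where $W$ is a standard planar Brownian motion and $\delta>0$. A *strategy* is a progressively measurable drift $A$. Solutions are meant in the weak sense, so by Girsanov's theorem every Borel field $A(z)$ with $|A|\le\delta$ defines a strategy.

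There is no last round. The sheep stops at the time $\tau$ when it leaves a given open set $\Omega$, and the loss depends on whether and where this happens. The *value* $V(z)$ is the infimum of the expected loss when $X_0=z$.

### 2.2 Potential functions

A *potential* is a time-independent solution of the equation of [4], that is, a $C^2$ function with
$$\tfrac12\Delta\phi=\delta|\nabla\phi| . \tag{2}$$
The shepherd's weight vector is $\mathbf w=-\nabla\phi$. Suppose $\phi$ is bounded and continuous on $\overline\Omega$. By Itô's formula $\phi(X_{t\wedge\tau})$ is a submartingale under every strategy. It is a martingale under $A=\delta\mathbf w/|\mathbf w|$, with $A=0$ where $\mathbf w=0$.

On the line, the nonconstant potentials are the exponentials $e^{\pm2\delta x}$, up to a positive factor and an additive constant.

### 2.3 What was known before?

Wang and Kohn [18] justify the continuous limit for several games on the line and give further explicit potentials there. In higher dimension, the explicit solutions of problem (1) that we know of reduce by symmetry to one variable, as in the radial case [2, 6]. McKean and Shepp [11] solve a survival problem in a quadrant, with the drift restricted to a simplex instead of a disc.

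Baños and Krühner [1] find optimal bounds for the density at a fixed time. For stationary densities, Harnack inequalities with unspecified constants are classical [3]. We know of no earlier determination of the best constant in dimension greater than one.

Our tools are borrowed. The square root substitution goes back to Goursat [5], who used it for a hyperbolic equation. In the Ising model, the integral of the square of a fermionic observable was introduced by Smirnov [16]. Park [13] studies it near the critical point as a solution of an elliptic equation. The solutions with two branch points in Section 4, and their relation to Painlevé III, belong to the theory of Ising correlations [7, 12, 14, 19]. The integral representation in Section 7 follows Malyuzhinets' method for diffraction by a wedge [9].

Our contribution is to show that these objects solve the shepherd's extremal problems, namely Theorems 1, 2 and 3.

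## 3 The square root of the weight vector

It is useful to let the strength of the drift depend on the location. For a bounded measurable $m\ge0$, consider the equation
$$2\bar\partial f=m\bar f , \tag{3}$$
which is linear over the reals. Locally bounded solutions lie in $W^{1,p}_{\rm loc}$ for all $p<\infty$. Where $m\equiv\delta$ they are smooth and satisfy $\Delta f=\delta^2f$.

**Lemma 1** *Let $f$ and $g$ solve (3).*

*(a) The form $\operatorname{Re}(g^2dz)$ is closed, and $\phi=2\operatorname{Re}\int g^2dz$ satisfies $\nabla\phi=2\bar g^2$ and $\frac12\Delta\phi=m|\nabla\phi|$. Every potential has this form, with $m=\delta$, near a point where its gradient is nonzero.*

*(b) If $g$ has no zeros, then $H=-if/g$ satisfies $\bar\partial H=A\operatorname{Re}H$, where $A=-m\nabla\phi/|\nabla\phi|$.*

**Proof:** The function $\bar\partial(g^2)=m|g|^2$ is real, so the form is closed. We have $\partial\phi=g^2$, and hence $\frac12\Delta\phi=2m|g|^2=m|\nabla\phi|$. For the converse, put $g=\sqrt{\partial\phi}$ and reverse the calculation. For (b),
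$$\bar\partial\,\frac fg=\frac m2\,\frac{\bar fg-f\bar g}{g^2}=-im\,\frac{\bar g}g\,\operatorname{Im}\frac fg ,$$
and $\bar g/g=\nabla\phi/|\nabla\phi|$. ∎

For example, $g=i\sqrt\delta\,e^{-\delta x}$ gives the exponential potential. A sum of potentials is usually not a potential, but the corresponding functions $g$ can be added. Part (b) will give us stationary densities for the optimal drift.

## 4 Solutions with two branch points

Let $P=-r/2$, $Q=r/2$ and
$$\sigma(z)=\sqrt{(z-P)(Q-z)/r}.$$
A *spinor* is a two-valued function $f=iF/\sigma$ whose *numerator* $F$ is single-valued on $\mathbb C\setminus\{P,Q\}$. To fix signs, we slit the plane along the real axis outside the segment $(P,Q)$ and take $\sigma>0$ on that segment. For a spinor, Equation (3) reads
$$2\bar\partial F=-m\,(\sigma/\bar\sigma)\,\bar F . \tag{4}$$
We call a solution *admissible* if $F$ is bounded. In that case (4) holds across $P$ and $Q$, and $F\in W^{1,p}_{\rm loc}(\mathbb C)$ for all $p<\infty$.

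We use two standard estimates.

- *Interior estimate.* If $|\bar\partial F|\le\delta|F|$ on a disc, then the $L^2$ norm of $F$ controls its $W^{1,p}$ norm on the concentric disc of half the radius. It therefore controls the Hölder norm of any exponent below 1. The constant depends only on the exponent, $\delta$ and the radius.
- *Decay.* A solution of $\Delta f=\delta^2f$ that is bounded or square integrable near infinity is $O(e^{-\delta|z|})$, together with its derivatives. This applies to spinors, which have single-valued branches near infinity.

The function $f^2$ has residue $-F(P)^2$ at $P$ and $F(Q)^2$ at $Q$. Suppose that $F$ is bounded and in $W^{1,p}_{\rm loc}$ with $p>2$, and that $f\bar\partial f$ is integrable. Since $f^2=O(|z|^{-2})$, Stokes' formula gives
$$\int_{\mathbb C}2f\,\bar\partial f=\pi\big(F(P)^2-F(Q)^2\big). \tag{5}$$

**Lemma 2** *Let $0<R\le\infty$, and let $m=\delta$ for $|z|<R$ and $m=0$ elsewhere.*

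*(a) An admissible solution with $\operatorname{Re}F(P)=\operatorname{Im}F(Q)=0$ is zero.*

*(b) There is an admissible solution $g_R=iG_R/\sigma$ with $G_R(\bar z)=\overline{G_R(z)}$, $G_R(P)=1$ and $G_R(Q)=B_R\in[0,1)$. It satisfies*
$$\int m|g_R|^2=\pi(1-B_R^2). \tag{6}$$

*(c) If $R<\infty$, the numerator of a nonzero admissible solution is continuous and has no zeros on the Riemann sphere.*

*(d) $B_R\to B_\infty$ as $R\to\infty$.*

**Proof:** First let $R<\infty$, and let $\mathcal C$ be convolution with $1/(\pi z)$. For an admissible solution put $u=\bar\partial F/F$, with $u=0$ where $F=0$. Then $u$ is bounded and has compact support. The function $Fe^{-\mathcal Cu}$ is entire and bounded, so $F=F(\infty)e^{\mathcal Cu}$. This is the similarity principle [17], and it proves (c).

Under the hypothesis of (a), Equation (5) gives $\int m|f|^2\le0$. This proves (a) for $R=\infty$, and together with (c) it proves (a) for $R<\infty$.

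For $R<\infty$ the operator $KF=-\frac12\mathcal C(m\sigma\bar F/\bar\sigma)$ is real-linear and compact on the continuous functions on the sphere. The admissible solutions are those for which $F-KF$ is a constant, necessarily $F(\infty)$. By (c), $I-K$ is injective, hence invertible. So the admissible solutions form a real space of dimension two.

By (a), exactly one of them has $\operatorname{Re}G_R(P)=1$ and $\operatorname{Im}G_R(Q)=0$. The function $\overline{G_R(\bar z)}$ satisfies the same conditions, so it equals $G_R$. Thus $G_R$ is real on the real axis, and $B_R>0$ by (c). Equation (5) gives (6), and hence $B_R<1$.

Now let $R\to\infty$. By (6) and the interior estimate, every sequence of the $G_R$ has a locally uniformly convergent subsequence. The limit solves (4) with $m=\delta$. Its spinor is square integrable, so it decays exponentially and is admissible. This gives (b) for $R=\infty$. By (a) the limit does not depend on the subsequence, which gives (d). ∎

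The number $B_\infty$ is described by the boundary value problem
$$\psi''+\frac{\psi'}r=\frac12\sinh2\psi,\qquad \psi(r)\sim\ln\frac1r\ \ (r\to0),\qquad \psi(r)\to0\ \ (r\to\infty). \tag{7}$$

**Lemma 3** *Problem (7) has exactly one solution on $(0,\infty)$. It is positive, and $B_\infty=\tanh\frac12\psi(\delta r)$.*

In substance this is known [12, 14], since $B_\infty$ is the ratio of the scaled two-point correlations of the Ising model above and below the critical temperature. We prove it in our normalization in Appendix A.

The function $e^{-\psi}$ is a Painlevé transcendent of the third kind. By [10, 19],
$$e^{-\psi(r)}\sim\frac r2\ln\frac1r\ \ (r\to0),\qquad \psi(r)\sim\frac2\pi K_0(r)\sim\sqrt{\frac2{\pi r}}\,e^{-r}\ \ (r\to\infty). \tag{8}$$
We use (8) only to interpret the results.

## 5 A pen and a trap

Let the *pen* and the *trap* be the closed discs of radius $\epsilon$ around $Q$ and $P$ respectively, and let $\Omega$ be the rest of the plane. The loss is 0 if the sheep stops at the pen. It is 1 if the sheep stops at the trap or never stops. Denote the value by $V_\epsilon$.

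**Theorem 1** *For every starting point $z\ne P,Q$,*
$$\lim_{\epsilon\to0}V_\epsilon(z)=\frac12-\frac1{2\cosh\psi(\delta r)} .$$

Two limiting cases show what the formula says. By (8), a weak shepherd gains about $\frac12\delta r\ln(1/\delta r)$ over a fair coin, which is more than linear in $\delta$. A strong shepherd loses the sheep with probability about $e^{-2\delta r}/(2\pi\delta r)$. The proof also gives nearly optimal strategies that do not depend on $\epsilon$.

**Proof:** For $R\le\infty$ let $\phi_R=2\operatorname{Re}\int g_R^2\,dz$. Since $G_R$ is Hölder continuous,
$$g_R^2=-\frac1{z-P}+O(|z-P|^{-1/2}),\qquad g_R^2=\frac{B_R^2}{z-Q}+O(|z-Q|^{-1/2})$$
near the two points. The residues are real, so $\phi_R$ is single-valued, and near the two points
$$\phi_R=-2\ln|z-P|+{\rm const}+o(1),\qquad \phi_R=2B_R^2\ln|z-Q|+{\rm const}+o(1). \tag{9}$$
As $\nabla\phi_R=O(|z|^{-2})$, we can normalize $\phi_R(\infty)=0$.

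Put $\Lambda=2\ln(1/\epsilon)$. Then $\phi_R$ is bounded on $\overline\Omega$ and is at most $\Lambda+O(1)$ there. It equals $\Lambda+O(1)$ on the boundary of the trap and $-B_R^2\Lambda+O(1)$ on the boundary of the pen. The error terms do not depend on $\epsilon$.

Take any strategy, and let $\ell$ be its expected loss. Since $\phi_\infty(X_{t\wedge\tau})$ is a submartingale,
$$\phi_\infty(z)\le\ell\Lambda-(1-\ell)B_\infty^2\Lambda+O(1).$$
Hence $\liminf V_\epsilon(z)\ge B_\infty^2/(1+B_\infty^2)$.

For the other direction, fix $R<\infty$ and use $A=-m\nabla\phi_R/|\nabla\phi_R|$. By Lemma 1(a) and Itô's formula for $W^{2,p}$ functions [8], $\phi_R(X_{t\wedge\tau})$ is a martingale. The drift vanishes outside a disc, so until it stops the sheep keeps returning to that disc. On each return it has probability bounded away from zero of stopping within unit time. Thus $\tau<\infty$ almost surely, and
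$$\phi_R(z)=\ell\Lambda-(1-\ell)B_R^2\Lambda+O(1).$$
This gives $\limsup V_\epsilon(z)\le B_R^2/(1+B_R^2)$.

Let $R\to\infty$ and apply Lemma 2(d). The limit is $B_\infty^2/(1+B_\infty^2)$, which by Lemma 3 is the stated expression. ∎

## 6 Physical interpretation: steady flocks

We now look at the density of the flock instead of a single sheep. Under a fixed drift field, a steady density satisfies the stationary Fokker-Planck equation
$$\tfrac12\Delta\rho=\operatorname{div}(A\rho) \tag{10}$$
in the sense of distributions. How much denser can the shepherd make the flock at one point than at another?

**Theorem 2** *Let $A$ be a Borel vector field on the plane with $|A|\le\delta$, and let $\rho\ge0$ be a continuous solution of (10) on the plane. For any two points $P,Q$ at distance $r>0$,*
$$\rho(Q)\le\coth^2\!\big(\tfrac12\psi(\delta r)\big)\,\rho(P).$$
*For every $\delta$ and $r$ the constant is best possible, even among probability densities.*

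Continuity is no restriction, since a nonnegative locally finite measure solving (10) has a continuous density [3].

If the probability current $A\rho-\frac12\nabla\rho$ vanishes, as it does for a probability density on the line, then $|\nabla\ln\rho|\le2\delta$ and the best ratio is $e^{2\delta r}$. By (8), the constant in the theorem is asymptotic to $2\pi\delta r\,e^{2\delta r}$ at large distances. At small distances its logarithm is asymptotic to $2\delta r\ln(1/\delta r)$. In both regimes the shepherd gains by keeping the flock in circulation.

**Proof:** Place $P$ and $Q$ as in Section 4, and write $\mathcal L=\frac12\Delta+A\cdot\nabla$. Equation (10) says that $\int\rho\,\mathcal Lu=0$ for every smooth $u$ that is constant near infinity. We build such a $u$ from the potential of Section 5.

Fix $\delta'>\delta$ and $\eta>0$. Let $\phi$ and $B$ stand for $\phi_\infty$ and $B_\infty$ with parameter $\delta'$. The radial function
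$$\phi_0(z)=\int_{|z-P|}^\infty e^{-2\delta s}\,\frac{ds}s$$
satisfies (2) away from $P$. Therefore $h=\phi+\eta\phi_0$ satisfies $\mathcal Lh\ge0$ away from $P$ and $Q$.

At infinity $\phi=O(e^{-2\delta'|z|})=o(\phi_0)$. So $h$ is positive on and outside some large circle, and tends to 0. Let $h_0>0$ be its minimum on that circle. Outside the circle, compose $h$ with a smooth, convex, nondecreasing function that is constant near 0 and is the identity on $[h_0/2,\infty)$. The new function, still called $h$, is constant near infinity and still satisfies $\mathcal Lh\ge0$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. Choose $\Theta_N$ with $\Theta_N'(t)=\chi(|t|-N)$. By (9), $\Theta_N(h)$ is constant near $P$ and near $Q$, so it is a valid test function. Hence
$$0=\int\rho\,\mathcal L\,\Theta_N(h)\ \ge\ \frac12\int\rho\,\Theta_N''(h)\,|\nabla h|^2 .$$

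For large $N$ the last integrand is supported close to $P$ and $Q$. Near such a point $a$ we have
$$h=\gamma\ln|z-a|+{\rm const}+o(1),\qquad |z-a||\nabla h|\to|\gamma|,$$
with $\gamma=-(2+\eta)$ at $P$ and $\gamma=2B^2$ at $Q$. Integrating in the variables $\ln|z-a|$ and $\arg(z-a)$ shows that the contribution of $a$ tends to $\pi\gamma\rho(a)$ as $N\to\infty$. Thus
$$2B^2\rho(Q)\le(2+\eta)\rho(P).$$
Letting $\eta\to0$ and $\delta'\to\delta$, and using Lemma 3, proves the inequality.

To prove sharpness, fix $R<\infty$. The spinor $f(z)=ig_R(-z)$ is also an admissible solution. Its numerator is $iG_R(-z)$. By Lemma 1(b),
$$H(z)=-i\,\frac{f(z)}{g_R(z)}=\frac{G_R(-z)}{G_R(z)}$$
satisfies $|\bar\partial H|=m|\operatorname{Re}H|$ almost everywhere. It lies in $W^{1,p}_{\rm loc}(\mathbb C)$, and
$$H(P)=B_R,\qquad H(Q)=1/B_R,\qquad H(\infty)=1 .$$

Suppose $H$ took a value $it$ with $t$ real. Then the numerator of $f+tg_R$ would have a zero. That numerator equals $i+tB_R\neq0$ at $Q$, so this contradicts Lemma 2(c). Hence $\operatorname{Re}H>0$ everywhere.

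Outside the disc of radius $R$, the function $H$ is holomorphic and equals $1+O(1/|z|)$. For a large $R_1$ put
$$\tilde H=\begin{cases}1+\chi(|z|-R_1)(H-1),&|z|\le R_1+1,\\ e^{-2\delta(|z|-R_1-1)},&|z|>R_1+1.\end{cases}$$
Then $\rho=\operatorname{Re}\tilde H$ is positive and integrable, and $A=\bar\partial\tilde H/\rho$ satisfies $|A|\le\delta$. Moreover
$$\tfrac12\Delta\rho=2\operatorname{Re}\partial\bar\partial\tilde H=2\operatorname{Re}\partial(A\rho)=\operatorname{div}(A\rho).$$
Finally $\rho(Q)/\rho(P)=B_R^{-2}$, which tends to the stated constant as $R\to\infty$. ∎

The theorem can also be read as a Schwarz lemma. Let $H\in W^{1,p}_{\rm loc}$, $p>2$, map the plane to the right half-plane, with $|\bar\partial H|\le\delta\operatorname{Re}H$. Möbius automorphisms of the half-plane preserve this condition, and one of them makes $H(P)$ and $H(Q)$ real. So the hyperbolic distance between these two values is at most $2\ln\coth\frac12\psi(\delta r)$, and this bound is sharp.

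## 7 Explicit solution for three labels

Let $\Omega$ be the wedge $|\arg z|<\beta$. The loss is 1 if the sheep ever leaves $\Omega$ and 0 otherwise. In the three-label game of [4, Section 9], the set where a given label leads both others is such a wedge with $\beta=\pi/3$. Its complement has $\beta=2\pi/3$.

We treat all $\beta\in(\pi/4,\pi)$ other than the half-plane $\beta=\pi/2$, whose value is the exponential. We take $\delta=1$. The value for general $\delta$ is then $V(\delta z)$.

Put $k=\pi/(2\beta)$. Let $\alpha_0=\beta-\pi/2$, which is the direction of the inner normal of the upper wall. For complex $\alpha$ define
$$E_\alpha(z)=ie^{-i\alpha/2}e^{-x\cos\alpha-y\sin\alpha},$$
$$M(\alpha)=\exp\left(-\int_0^\infty\frac{\cosh\alpha s-1}{2s\cosh(\pi s/2)\sinh\beta s}\,ds\right),$$
$$\Phi(\alpha)=\frac{M(\alpha)}{M(\alpha_0)}\cdot\frac{2k\sin k\alpha_0\,\cos k\alpha}{\cos^2k\alpha-\cos^2k\alpha_0}.$$
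Here $M$ is the Malyuzhinets function [9], which is analytic for $|\operatorname{Re}\alpha|<\beta+\pi/2$.

Given $z\in\overline\Omega\setminus\{0\}$, choose $u\in[-\beta,\beta]$ with $u\ne\pm\alpha_0$ and $|u-\arg z|<\pi/2$. With $I$ denoting an indicator, set
$$f(z)=I_{u>\alpha_0}E_{\alpha_0}(z)+I_{u<-\alpha_0}E_{-\alpha_0}(z)+\frac1{2\pi}\int_{-\infty}^\infty E_{u+it}(z)\,\Phi(u+it)\,dt . \tag{11}$$

**Theorem 3** *The function $f$ does not depend on the choice of $u$, and*
$$V(z)=1+2\operatorname{Re}\int_0^zf(\zeta)^2\,d\zeta .$$
*It is optimal to push in the direction of the weight vector $\mathbf w=-2\bar f^2$.*

For $\beta=\pi/3$ we can take $u=0$ throughout, which gives
$$f=E_{\pi/6}+E_{-\pi/6}-\frac{3\sqrt2}{2\pi M(\pi/6)}\int_{-\infty}^\infty E_{it}\,M(it)\,\frac{\cosh(3t/2)}{\cosh3t}\,dt .$$
Each of the first two terms, taken alone, gives the exponential potential against one wrong label. So the shepherd combines the two binary weight vectors by adding their complex square roots. The integral is a correction that is concentrated near the vertex.

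**Proof:** The function $\Phi$ is even and satisfies $\Phi(\bar\alpha)=\overline{\Phi(\alpha)}$. Since $0<|\alpha_0|<\beta$, its only poles in the strip $|\operatorname{Re}\alpha|\le\beta$ are at $\pm\alpha_0$, with residues $\mp1$. In this strip
$$\ln|M(u+it)|\le\int_0^\infty\frac{1-\cos ts}{2\beta s^2}\,ds+O(1)=\frac{k|t|}2+O(1),$$
so $\Phi(u+it)=O(e^{-k|t|/2})$ for large $|t|$. With $\theta=\arg z$ we also have
$$|E_{u+it}(z)|=e^{t/2}e^{-|z|\cos(u-\theta)\cosh t}.$$
Hence the integral converges, and by the residue theorem (11) does not depend on $u$. Since $k>1/2$, the same bounds give $f=O(|z|^{-1/4})$ at the vertex.

We have $2\bar\partial E_\alpha=\overline{E_{\bar\alpha}}$, so $f$ solves (3) with $m=1$. By Lemma 1, $\phi=1+2\operatorname{Re}\int_0^zf^2d\zeta$ is a potential, and it is continuous on $\overline\Omega$. The identity $E_\alpha(\bar z)=-\overline{E_{-\bar\alpha}(z)}$ gives $\phi(\bar z)=\phi(z)$. It therefore suffices to consider $\theta\ge0$.

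Consider first the upper wall. For $|\operatorname{Re}v|<\pi/2$,
$$\ln\frac{M(\beta+v)}{M(\beta-v)}=-\int_0^\infty\frac{\sinh vs}{s\cosh(\pi s/2)}\,ds=\ln\tan\Big(\frac\pi4-\frac v2\Big),$$
since the last two expressions vanish at 0 and have derivative $-1/\cos v$. The trigonometric factor of $\Phi$ is odd about $\beta$. It follows that $\sin(\frac\pi4+\frac v2)\,\Phi(\beta+v)$ is an odd function of $v$.

Taking $u=\theta=\beta$ in (11) gives
$$\frac{f}{ie^{-i\alpha_0/2}}=1+\frac1{2\pi}\int\Big[\cos\Big(\frac\pi4+\frac{it}2\Big)-i\sin\Big(\frac\pi4+\frac{it}2\Big)\Big]\Phi(\beta+it)\,e^{-|z|\cosh t}dt .$$
The sine term integrates to zero. The cosine term has a real integral, because $t\mapsto-t$ conjugates it. Thus $f^2e^{i\beta}$ is purely imaginary, and $\phi=1$ on the wall.

Consider next large $|z|$. For $\beta-\pi/4\le\theta\le\beta$, taking $u=\beta$ gives $f=E_{\alpha_0}+O(e^{-c|z|})$ for some $c>0$. For $0\le\theta\le\beta-\pi/4$, take $u$ from a fixed finite set, with $|u-\theta|<\pi/4$. Any term $E_{\pm\alpha_0}$ that occurs in (11) then has $|\theta\mp\alpha_0|\le\pi/4$, so $f=O(e^{-c|z|})$.

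Now integrate from the wall along a circular arc centred at the vertex. In the first sector this gives $\phi=e^{-2d}+o(1)$, where $d$ is the distance to the upper wall. In the second it gives $\phi=o(1)$. So $\phi$ is bounded, and it tends to 0 as the distance to $\partial\Omega$ tends to infinity.

Finally, a sheep within a fixed distance of $\partial\Omega$ leaves in the next unit of time with probability bounded away from zero, whatever the strategy. By Lévy's zero-one law, on the event $\tau=\infty$ its distance to $\partial\Omega$ at integer times tends to infinity. Therefore $\phi(X_{n\wedge\tau})\to I_{\tau<\infty}$ almost surely. By Section 2.2, $\phi(z)\le\Pr(\tau<\infty)$ for every strategy, with equality for the stated one. ∎

## A The Painlevé equation

Here we prove Lemma 3. The central step is the deformation argument of Sato, Miwa and Jimbo [14]; see also [7, 12]. Throughout, $R=\infty$ and $g=g_\infty$.

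**Smooth dependence.** Fix $r=1$ and write $g^\delta$ for the solution with parameter $\delta$. Let $f_j$ be its divided difference at distinct points $\delta_0,\dots,\delta_j$. For $j\ge1$,
$$2\bar\partial f_j=\delta_j\bar f_j+\bar f_{j-1},$$
and the numerator of $f_j$ vanishes at $P$ and is real at $Q$. The real part of (5) then gives $\delta_j\|f_j\|_2\le\|f_{j-1}\|_2$.

So divided differences of each order are bounded in $L^2$, locally uniformly in $\delta$. By elliptic regularity and induction, they are also bounded with all spatial derivatives on compact sets avoiding $P$ and $Q$. Hence $g^\delta(z)$ is smooth in $(\delta,z)$ away from $P$ and $Q$, and $\partial_\delta g^\delta\in L^2$.

The solution with parameter 1 and distance $r$ is $r^{-1/2}g^{r}(z/r)$. More generally, scaling shows that $B_\infty$ depends only on $\delta r$. From now on let $\delta=1$. Then $g$ is smooth in $r$, and $\partial_rg$ is square integrable near infinity.

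*Define* $\psi\ge0$ by $B_\infty=\tanh(\psi/2)$. Put $c=\cosh(\psi/2)$ and $s=\sinh(\psi/2)$, and multiply $g$ by $c$. Then $G(P)=c$, $G(Q)=s$ and, by (6), $\|g\|_2^2=\pi$.

**Local expansions.** Let $z-P=\varrho e^{i\theta}$ and $e_\nu=I_\nu(\varrho)e^{i\nu\theta}$, where $I_\nu$ is the modified Bessel function. Then $2\partial e_\nu=e_{\nu-1}$ and $2\bar\partial e_\nu=e_{\nu+1}$. Every spinor solution near $P$ has an expansion
$$f=\sqrt{\pi/2}\,\sum_{n\in\mathbb Z}\big(\gamma_ne_{n-1/2}+\bar\gamma_n\overline{e_{n+1/2}}\big).$$
Indeed, (3) couples the Fourier mode $n-\frac12$ only to the mode $-n-\frac12$, and the terms with index $\pm n$ give all solutions of the resulting ordinary differential equations.

The numerator is bounded near $P$ exactly when $\gamma_n=0$ for all $n<0$, and then $\gamma_0=iF(P)$. For the "if" part, use that $I_\nu(\varrho)/\varrho^{1/2}$ is increasing for $\nu\ge\frac12$. The coefficients are determined by the values of $f$ on a small circle. So those of $g$, and with them $\psi$, are smooth in $r$.

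Define operators on sequences by
$$(C\gamma)_n=\tfrac12(\gamma_{n+1}+\gamma_{n-1}),\qquad(S\gamma)_n=\tfrac12(\gamma_{n+1}-\gamma_{n-1}),\qquad(N\gamma)_n=n\gamma_n .$$
The operators $\partial_x$, $\partial_y$ and $\mathcal R=x\partial_y-y\partial_x+\frac i2$ preserve (3). They act on coefficients as $C$, $iS$ and $i(N-\frac r2S)$ respectively.

The map $Jf(z)=-if(-z)$ also preserves (3), and it exchanges $P$ and $Q$. It satisfies $J^2=-1$, commutes with $\mathcal R$, and anticommutes with $\partial_x$ and $\partial_y$.

Say that $f$ has *data* $(p,q)$ if $\gamma(f)=ip$ and $\gamma(Jf)=q$ with $p$ and $q$ real. By its reflection symmetry $g$ has such data, with $p_0=c$, $q_0=s$ and $p_n=q_n=0$ for $n<0$. We obtain four more exponentially decaying solutions. Primes denote derivatives in $r$.

| Solution | Data | Entries at $n=-1$ |
|---|---|---|
| $u_1=\partial_xg$ | $(Cp,\,-Cq)$ | $\frac12(c,-s)$ |
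| $u_2=\partial_yJg$ | $(Sq,\,-Sp)$ | $\frac12(s,-c)$ |
| $u_3=\mathcal RJg$ | $(Nq-\frac r2Sq,\ Np-\frac r2Sp)$ | $-\frac r4(s,c)$ |
| $u_4=\partial_rg$ | $(p'+\frac12Cp,\ q'+\frac12Cq)$ | $\frac14(c,s)$ |

**The differential equation.** All entries with $n<-1$ vanish. A real combination of the $u_j$ whose entries at $n=-1$ also vanish is admissible and has real $F(Q)$. By Lemma 2(a) it is a real multiple of $g$. So there are real numbers $\kappa,\mu$ with
$$u_3=-\tfrac r2(u_1\sinh\psi-u_2\cosh\psi)+\kappa g,\qquad u_4=\tfrac12(u_1\cosh\psi-u_2\sinh\psi)+\mu g .$$
With $\xi=cSq-sCp$ and $\eta=cCq-sSp$, these identities read
$$Nq=rc\,\xi+\kappa p,\quad Np=rs\,\eta+\kappa q,\quad p'=-s\xi+\mu p,\quad q'=-c\eta+\mu q. \tag{12}$$

Let $a=cq_1-sp_1$ and $b=cp_1-sq_1$. Then $\xi_0=\eta_0=a/2$ and $\eta_1-\xi_1=\sinh\psi$. At $n=0$, Equation (12) gives
$$\mu=0,\qquad a=-\psi',\qquad\kappa=r\psi'/2 .$$
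At $n=1$ it gives
$$\frac ar=c^2\xi_1-s^2\eta_1+\frac{\psi'}2b,\qquad a'=s^2\xi_1-c^2\eta_1-\frac{\psi'}2b .$$
Adding, we get $a'+a/r=-\cosh\psi\sinh\psi$. This is the differential equation in (7).

**The boundary conditions.** For $r\le1$ we have $|\sigma|\le2/\sqrt r$ on the unit disc, so $\sqrt r\,G$ is bounded in $L^2$ there. Since $G(P)\pm G(Q)=e^{\pm\psi/2}$, the interior estimate gives
$$\sqrt r\,e^{\psi/2}=O(1),\qquad \sqrt r\,e^{-\psi/2}=O(r^\lambda)\quad\text{for every }\lambda<1 .$$
Hence $\psi\sim\ln(1/r)$ as $r\to0$. A zero of $\psi\ge0$ would be a double zero and would force $\psi\equiv0$, so $\psi>0$.

For $r\ge1$ we have $|\sigma|\le\sqrt2$ on the unit disc around $P$, and the same estimate shows that $\psi$ is bounded. In the variable $t=\ln r$ the equation is $\psi_{tt}=\frac12e^{2t}\sinh2\psi$. So $\psi$ is convex in $t$ and has a limit at $+\infty$, which by the equation must be 0.

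Finally, the difference $v$ of two solutions of (7) satisfies $v_{tt}=\omega v$ for a positive function $\omega$. Thus $|v|$ is convex. It is $o(|t|)$ at $-\infty$ and tends to 0 at $+\infty$, so it vanishes. ∎
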